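# The Prediction Head Can Cause Dimensional Collapse in Non-contrastive Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen and Li proved that a trainable, identity-initialized prediction head lets a nonlinear network learn a weak feature that it would otherwise miss. Their noise is orthogonal to every feature. We show that their conclusion can fail once the noise overlaps the weak features, and that **their separation can be reversed**.

We keep their architecture, augmentation, loss and initialization. Our data have $k$ features in $\mathbb R^d$, one of them twice as strong as the others, and noise of identity covariance. Without the head, a network of width $m\ge 5k\log d$ learns all $k$ features by time $d^{2+\delta}$. With the head, and from the same initialization, every neuron collapses onto the strong feature. No other feature is learned before time $\exp(d^{1/2-\delta})$. This holds with probability $1-o(1)$, for widths up to a small power of $d$, for every head learning rate that Wen and Li allow, and also for equal learning rates. The cause is their own substitution effect, which here leads to an **erasure effect** on the weak features.

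## 1 Introduction

Non-contrastive methods such as BYOL [1] and SimSiam [2] train an encoder to agree on two views of one input. Their objective has solutions in which all neurons compute the same feature, a failure known as *dimensional collapse* [3]. The usual remedy is a trainable *prediction head* on one branch.

Wen and Li [4] gave an end-to-end analysis of this remedy for two cubic neurons and two features. Without the head, both neurons learn the strong feature. With the head, the slower neuron borrows the strong feature from the faster one (the *substitution effect*), and then learns the weak feature at an increased rate (the *acceleration effect*).

They assume that the noise is orthogonal to both features. They also conjecture that changing the noise, in particular letting it span the feature subspace, would extend their result to equal learning rates [4, footnote in Section 3.2].

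> **Our theoretical questions.** Does the guarantee extend to noise that overlaps the features? If it does not, is training the head at least never worse than leaving it out?

**Our theoretical contributions.** Both answers are negative.

- We prove a lower bound of $\exp(d^{1/2-\delta})$ on the time that a network with a head needs to learn any weak feature. It applies to the parameters of [4] after one change: the spherical Gaussian noise is orthogonal only to the strong feature.
- We construct a distribution on which the network without a head learns all $k$ features, while the network with a head learns exactly one. Its noise has covariance $I_d$. Thus noise that spans the feature subspace is not by itself enough for the conjectured extension.

> **The mechanism of the failure.** Once one neuron has learned the strong feature, all the others substitute it through the head. This multiplies their incentive to remove noise by about $d^{3/2}$. Their weak features are still hidden in the noise and are removed along with it. Only the component along the strong feature survives.

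### 1.1 Comparison to Similar Studies

**The result of Wen and Li.** The model, the substitution effect and the division into phases come from [4]. Our theorem does not contradict theirs, because the noise differs. Their proof keeps the noise parts of the two neurons nearly orthogonal. We follow many neurons for superpolynomial time, and in the last phase we replace near-orthogonality by a maximum principle.

**Known forms of collapse with a head.** Tian, Chen and Ganguli [5] found a collapsed basin for linear networks with weight decay. Arbel, Terver and Ponce [6] showed that low-rank equilibria are stable for a regularized optimal predictor. De Melo Costa et al. [7] gave a stability criterion near the zero encoder. Pokle et al. [8] constructed bad minima. Chen [9] constructed bad global optima and a scalar trajectory that converges to a constant.

These results concern equilibria, their neighborhoods, or the objective itself. Ours starts from standard random initialization, uses no regularization, and compares two training runs on the same data. To our knowledge, it is the first proof that training the head collapses a network that would otherwise learn every feature.

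## 2 Preliminaries on Non-contrastive Learning

Let $f$ be an encoder with $m$ outputs, $E\in\mathbb R^{m\times m}$ a linear head, and $(X^{(1)},X^{(2)})$ two views of one sample. Following [4], the loss is

$$\mathbb E\,\big\|\mathsf{BN}(Ef(X^{(1)}))-\mathsf{StopGrad}[\mathsf{BN}(f(X^{(2)}))]\big\|^2 .$$

Here $\mathsf{BN}$ standardizes each coordinate over the batch, and no gradient passes through $\mathsf{StopGrad}$. In population the loss equals $2m-2J$, where

$$J=\sum_{j=1}^m\mathbf{Corr}\big((Ef)_j(X^{(1)}),\ \mathsf{StopGrad}[f_j(X^{(2)})]\big).$$

## 3 Problem Setup

**Definition 3.1 (data distribution).** Fix orthonormal features $v_1,\dots,v_k\in\mathbb R^d$ with $k\ge2$, strengths $\alpha_\ell>0$, an even integer $P$, and $2\le P_0<P$. To generate $X=(X_1,\dots,X_P)$, draw $\ell\in[k]$ and a sign uniformly. Then $P_0$ patches equal $\pm\alpha_\ell v_\ell$, all with that sign. The other patches are independent copies of a noise vector $\xi$.

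**Assumption 3.2 (noise).** Let $\Pi=I-v_1v_1^\top$. The noise is symmetric, $\mathbb E\|\xi\|^{12}\le d^7$, and for some $\sigma>0$ and $\tau\ge0$,

$$\mathbb E\langle w,\xi\rangle^6=\sigma^6\big(\tau\langle w,v_1\rangle^6+\|\Pi w\|^6\big)\qquad\text{for all }w.$$

We use two examples.

- **Gaussian noise.** Here $\xi\sim\mathcal N(0,\Pi)$ and $\tau=0$. This is the standard example of [4], with $\mathrm{span}(v_1,v_2)$ replaced by $\mathrm{span}(v_1)$.
- **Isotropic noise.** Here $\xi\sim\frac19\mathcal N(0,9v_1v_1^\top)+\frac89\mathcal N(0,\frac98\Pi)$. This mixture has covariance $I_d$ and $\tau=64$.

We call an instance *$c$-bounded* if $m,k,P,\tau,\sigma^{\pm1}$ and all $\alpha_\ell^{\pm1}$ are at most $d^c$.

### 3.1 Learner Network

The encoder is $f_i(X)=\sum_{p}\langle w_i,X_p\rangle^3$ for $i\in[m]$. The diagonal of $E$ is fixed to one. We initialize $E=I_m$ and draw the $w_i\sim\mathcal N(0,I_d/d)$ independently.

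The *score* of neuron $i$ for feature $v_\ell$ is $\alpha_\ell^{3/2}|\langle w_i(0),v_\ell\rangle|$.

### 3.2 Training Algorithm

The first view keeps a uniformly random half of the patches and sets the rest to zero. The second view keeps the other half. The algorithm of [4] runs SGD on fresh batches of size $N$, with step $\eta$ for the encoder and $\eta_E=\rho\eta$ for the head.

We first study its population flow,

$$\dot w_i=\nabla_{w_i}J,\qquad \dot E_{ij}=\rho\,\partial_{E_{ij}}J\quad(i\ne j),$$

in which step $n$ corresponds to time $t=2\eta n$. Training without a head means $\rho=0$.

## 4 Statements of Main Results

For every $\delta\in(0,\frac14)$ there is $c>0$ such that the following statements hold for all $c$-bounded instances as $d\to\infty$.

**Theorem 4.1 (learning with prediction head).** *Let $m\ge2$ and $d^{-c}\le\rho\le\log d$. Outside an event of probability $o(1)$, the following holds whenever the largest of the $mk$ scores is a score for $v_1$.*

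*(a) No weak feature is learned. For all $t\le\exp(d^{1/2-\delta})$, all $i$ and all $\ell\ge2$,*

$$|\langle w_i(t),v_\ell\rangle|\le d^{-1/2+\delta}\,\|\Pi w_i(t)\|.$$

*(b) The encoder collapses. For $d^{2+\delta}\le t\le\exp(d^{1/2-\delta})$ and all $i,j$,*

$$\frac{\|\Pi w_i(t)\|}{|\langle w_i(t),v_1\rangle|}\le\Big(\frac{d^{2+\delta/2}}t\Big)^{1/4},\qquad |\mathbf{Corr}(f_i(X),f_j(X))|\ge1-\Big(\frac{d^{2+\delta/2}}t\Big)^{3/2}.$$

**Corollary 4.2.** *Take the parameters of [4]: $m=k=2$, $P=\mathsf{polylog}(d)$, $\alpha_1=2^{\mathsf{polyloglog}(d)}$ and $\alpha_2=\alpha_1/\mathsf{polylog}(d)$. Use either noise example. With probability $1-o(1)$, conclusions (a) and (b) hold for every $\rho\in[\alpha_1^{-O(1)},1]$.*

Without the head, each neuron follows its own largest score.

**Theorem 4.3 (learning without prediction head).** *Let $\rho=0$, and suppose $\tau\ge(\alpha_1/\alpha_\ell)^6$ for all $\ell\ge2$. Let $v_{\ell(i)}$ be the feature for which neuron $i$ has its largest score. With probability $1-o(1)$, for all $i$ and all $d^{2+\delta}\le t\le e^d$,*

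$$\min_\pm\|w_i(t)\pm v_{\ell(i)}\|\le d^{-1/2+\delta}.$$

Together the two theorems give our main example.

**Corollary 4.4 (reverse separation).** *Use the isotropic noise, strengths $\alpha_1=2\alpha_2=\dots=2\alpha_k$, and width $m\ge5k\log d$. With probability $1-o(1)$ over a common initialization, throughout $d^{2+\delta}\le t\le\exp(d^{1/2-\delta})$:*

- *without the head, each of the $k$ features is within $d^{-1/2+\delta}$ of some $\pm w_i$;*
- *with the head, for every $\rho\in[d^{-c},\log d]$, all neurons are collapsed onto $v_1$ as in Theorem 4.1.*

The condition on $\tau$ says exactly that a neuron equal to $v_1$ has no smaller loss than a neuron equal to $v_\ell$ (see Appendix E). So the collapse is not explained by the strong feature being a better solution.

**Proposition 4.5 (SGD).** *There is an absolute constant $M$ with the following property. If $T\ge d$, $\eta\le T^{-M}$ and $N\ge\eta^{-M}$, then for each admissible $\rho$ the results above hold for the SGD iterates with $t=2\eta n\le T$. The failure probability increases by $o(1)$.*

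Thus every polynomial horizon is covered by polynomial batches and inverse-polynomial steps, which is the regime of [4].

## 5 The Three Phases of the Learning Process

This section gives intuition for Theorem 4.1 and ignores small powers of $d$. The formal statements and proofs are in the appendix.

### 5.1 Phase I: Learning the Stronger Feature

Initially, each feature coordinate $y$ obeys $\dot y\propto\alpha_\ell^6y^5$. The coordinate with the largest score, say that of $v_1$ in neuron 1, becomes large at time about $d^2$. All other feature coordinates are then still of order $d^{-1/2}$ (Lemma B.3).

### 5.2 Phase II: Substitution and the Erasure Effect

Every other neuron $j$ now substitutes $v_1$ through $E_{j1}$. This takes time $d^{3/2}$, too short for it to learn a feature of its own. Write $r=\|\Pi w_j\|$. A weak coordinate $y$ of this neuron roughly satisfies

$$\dot y\ \propto\ y^5-\lambda r^4y,$$

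where $\lambda$ is the regression coefficient of the target output on the online output.

At $r\approx1$ the first term gives a growth rate of $d^{-2}$. Without the head, $\lambda\approx d^{-3}$, so growth wins. After substitution, $\lambda\approx d^{-3/2}$, so contraction wins by a factor $\sqrt d$. The weak coordinates then shrink in proportion to $r$, while the $v_1$ coordinate stays in place (Lemma C.5). In [4] the contraction term is absent, because the noise has no component along $v_2$.

### 5.3 The End Phase: Lasting Collapse

Each halving of $r$ changes the ratio $y/r$ by a relative amount of only about $d^{-1/2}$. So about $\sqrt d$ halvings are needed before a weak feature can emerge. Since $r$ eventually decays like $t^{-1/4}$, this takes time about $e^{\sqrt d}$.

The difficulty is that the neurons now interact strongly, and the interaction could amplify a weak feature. However, the large off-diagonal entries of $E$ form a star centered at neuron 1. After reversing the sign of that neuron, all large interactions between directions are attractive. A maximum principle then rules out amplification (Lemma D.3).

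## 6 Additional Related Work

**Theory and practice of the prediction head.** Implicit variance regularization [10] and feature normalization [11] have been proposed as explanations for the absence of collapse. Partial collapse of SimSiam has been observed in practice [12], as has the suppression of features by easier ones [13].

**Techniques.** Phase I is a continuous version of the tensor power comparison used in [14, 4]. Our conservation law belongs to the family of balancing laws in [15, 5], and an approximate form appears in [4]. The maximum principle is the standard one for consensus systems [16]; see [17] for its use on a hemisphere.

## 7 Conclusion and Discussion

The substitution effect makes the slower neurons remove noise aggressively. This helps when the weak features are orthogonal to the noise. When they lie inside the noise, it can reduce the number of learned features from $k$ to one.

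Two questions remain open.

- Assumption 3.2 has no mixed sixth moments between $v_1$ and its complement, a property shared by the noise of [4]. It excludes $\mathcal N(0,I_d)$, for which the conjecture of [4] may still hold.
- We prove no upper bound on the duration of the collapse.

---

# Appendix: The Proofs

## A Notations and Gradients

**Scales.** Put

$$\varepsilon=d^{-1/2},\qquad L=d^{15c},\qquad \zeta=L^{-3},\qquad K=d^{\sqrt c},\qquad\nu=d^{-\delta'}.$$

We write $A\lesssim B$ if $|A|\le L^{O(1)}B$. We write $A\asymp B$ if both are positive and $A\lesssim B\lesssim A$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le K^{O(1)}B$.

The hidden exponents are absolute constants, and only finitely many occur. We choose $\delta'$ small in terms of $\delta$, and then $c$ small, so that

$$L^{O(1)}=o(K),\qquad K^{O(1)}=o(1/\nu),\qquad \nu^{-O(1)}=o(d^{\delta/8}).$$

Sums over neurons or features are absorbed by this notation.

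Each *induction* below is a continuity argument. We assume its bounds up to the current time and show that they hold strictly. Integrals run from the start of the phase to the current time. The bounds keep the state bounded and the variances positive, so the flow continues to exist.

**Coordinates.** The indices $i,j,h$ denote neurons. Let

$$B_{i\ell}=\langle w_i,v_\ell\rangle,\qquad x_i=B_{i1},\qquad u_i=\Pi w_i,\qquad r_i=\|u_i\|,\qquad\hat u_i=u_i/r_i,$$

$$c_{ij}=\langle\hat u_i,\hat u_j\rangle,\qquad\theta=\max_{i,\ \ell\ge2}|B_{i\ell}|/r_i.$$

Negating $w_i$ together with the off-diagonal entries in row and column $i$ of $E$ maps trajectories to trajectories. We may therefore assume $x_i(0)>0$ for all $i$.

### A.1 Gradient Computation

For cubic forms, define $\langle\varphi,\varphi'\rangle=\frac1{15}\mathbb E[\varphi(g)\varphi'(g)]$ with $g\sim\mathcal N(0,\Pi)$. Polarizing Assumption 3.2 gives

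$$\mathbb E[\varphi(\xi)\varphi'(\xi)]=\sigma^6\big(\tau\varphi(v_1)\varphi'(v_1)+\langle\varphi,\varphi'\rangle\big).\tag{A.1}$$

For $\varphi_i=\langle u_i,\cdot\rangle^3$, Wick's formula gives

$$\langle\varphi_i,\varphi_j\rangle=r_i^3r_j^3(3c_{ij}+2c_{ij}^3)/5.\tag{A.2}$$

Let $n_1,n_2$ be the numbers of feature patches in the two views, and put

$$a_\ell=\frac{2\,\mathbb E[n_1n_2]\,\alpha_\ell^6}{k(P-P_0)\sigma^6},\qquad\beta=\frac{\mathbb E[n_1^2]}{\mathbb E[n_1n_2]},\qquad b_\ell=\beta a_\ell+\tau\mathbf 1_{\ell=1}.$$

Since $\mathbb E[n_1n_2]\ge\frac12$, we have $1/L\le a_\ell\le b_\ell\le L$.

Set $Y_{j\ell}=\sum_iE_{ji}B_{i\ell}^3$ and $\Psi_j=\sum_iE_{ji}\varphi_i$. All outputs have mean zero. After division by $(P-P_0)\sigma^6/2$, the online variance, the target variance and their covariance are

$$U_j=\sum_\ell b_\ell Y_{j\ell}^2+\|\Psi_j\|^2,\qquad V_j=\sum_\ell b_\ell B_{j\ell}^6+r_j^6,\qquad C_j=\sum_\ell a_\ell Y_{j\ell}B_{j\ell}^3.$$

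Define

$$\mu_j=(U_jV_j)^{-1/2},\qquad\kappa_j=\frac{\mu_jC_j}{U_j},\qquad R_{j\ell}=\mu_ja_\ell B_{j\ell}^3-\kappa_jb_\ell Y_{j\ell},\qquad\Gamma_{ij}=\sum_h\kappa_hE_{hi}E_{hj}.$$

With the target frozen, $dJ=\sum_j\big(\sum_\ell R_{j\ell}\,dY_{j\ell}-\kappa_j\langle\Psi_j,d\Psi_j\rangle\big)$. Therefore

$$\dot x_i=3x_i^2\sum_jE_{ji}R_{j1},\tag{A.3}$$

$$\dot u_i=s_i-\frac{r_i^2}5\sum_j\Gamma_{ij}r_j^3\big(6c_{ij}\hat u_i+(3+6c_{ij}^2)\hat u_j\big),\qquad s_i=3\sum_{\ell\ge2}\sum_jB_{i\ell}^2E_{ji}R_{j\ell}\,v_\ell,\tag{A.4}$$

$$\dot E_{ji}=\rho G_{ji}\quad(i\ne j),\qquad G_{ji}=\sum_\ell B_{i\ell}^3R_{j\ell}-\kappa_j\langle\varphi_i,\Psi_j\rangle.\tag{A.5}$$

In particular, each $x_i$ stays positive. With $A_{ij}=\frac35\Gamma_{ij}r_ir_j^3(1+2c_{ij}^2)$, the radial and angular parts of (A.4) are

$$\frac d{dt}\log r_i=-3\Gamma_{ii}r_i^4+O\Big(\sum_{j\ne i}|A_{ij}|+\frac{\|s_i\|}{r_i}\Big),\tag{A.6}$$

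$$\frac d{dt}\hat u_i=-\sum_{j\ne i}A_{ij}(\hat u_j-c_{ij}\hat u_i)+O\Big(\frac{\|s_i\|}{r_i}\Big).\tag{A.7}$$

Expanding $R_{j1}$ cancels the terms that involve only $v_1$:

$$R_{j1}=\frac{\mu_j}{U_j}\Big[a_1x_j^3\Big(\|\Psi_j\|^2+\sum_{\ell\ge2}b_\ell Y_{j\ell}^2\Big)-b_1Y_{j1}\sum_{\ell\ge2}a_\ell Y_{j\ell}B_{j\ell}^3\Big].\tag{A.8}$$

### A.2 Some Useful Identities

**Lemma A.1 (conservation).** *For $\rho>0$ and each $i$, the quantity*

$$\|w_i\|^2+\frac3\rho\sum_{j\ne i}(E_{ij}^2-E_{ji}^2)$$

*is constant. Hence so is $\sum_i\|w_i\|^2$. For $\rho=0$, each $\|w_i\|$ is constant.*

*Proof.* We have $\sum_jE_{ij}G_{ij}=\mu_iC_i-\kappa_iU_i=0$. By cubic homogeneity,

$$\frac d{dt}\|w_i\|^2=6\sum_jE_{ji}G_{ji}=6\sum_{j\ne i}(E_{ji}G_{ji}-E_{ij}G_{ij}).$$

Now apply (A.5). ∎

We also use variation of constants in the following form. If $\dot y=f+gy$ and $\int|g|\le\gamma\le1$, then

$$y(t)=e^{O(\gamma)}\Big(y(0)+\int e^{O(\gamma)}f\Big).\tag{A.9}$$

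## B Phase I: Learning the Stronger Feature

**Lemma B.1 (initialization).** *With probability $1-o(1)$:*

1. *$|\|w_i\|^2-1|\le L\varepsilon$ for all $i$, and $|c_{ij}|\le L\varepsilon$ for $i\ne j$.*
2. *$L^{-3}\varepsilon\le|B_{i\ell}|\le L\varepsilon$ for all $i,\ell$.*
3. *Of any two of the numbers $a_\ell B_{i\ell}^4$, the smaller is at most $1-L^{-5}$ times the larger.*

*Proof.* The upper bounds are standard Gaussian tail bounds. The lower bound fails with probability $O(mkL^{-3})$. For independent standard Gaussians $g,g'$, the variable $\log|g/g'|$ has bounded density. So the last property fails with probability $O(m^2k^2L^{-5})$. ∎

We assume this event from now on. Relabel the neurons so that the largest score belongs to $(1,\ell_*)$. Write $B_*=|B_{1\ell_*}|$ and $a_*=a_{\ell_*}$, and call all other coordinates $B_{i\ell}$ *losing*.

In this section, assume that **either $\ell_*=1$ or $m=1$**. Let $T_1$ be the first time at which $B_*=\zeta$. Let $D=\max_{i\ne j}\max(|E_{ij}|,|c_{ij}|)$, with $D=0$ if $m=1$.

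**Induction B.2.** For $t\le T_1$, all $|B_{i\ell}|\ge\varepsilon/K$, all losing $|B_{i\ell}|\le K\varepsilon$, and $D\le K\varepsilon$.

**Lemma B.3 (Phase I).** *We have $T_1\lesssim d^2$. Throughout $[0,T_1]$, the losing coordinates satisfy $|B_{i\ell}|\asymp\varepsilon$, and $D\lesssim\varepsilon$, $\|w_i\|^2=1+O_\prec(\varepsilon)$ and $r_i=1+O(\zeta^2)$.*

*Proof.* Assume Induction B.2. Lemma A.1 gives the claims on $\|w_i\|$ and $r_i$. Every $B_{i\ell}\prec B_*$, so

$$Y_{j\ell}=B_{j\ell}^3+O_\prec(\varepsilon B_*^3),\qquad U_j,V_j=1+O(\zeta^2),\qquad\bar\kappa:=\max_j|\kappa_j|\le2a_*B_*^6+O_\prec(\varepsilon^6).$$

Also $\Gamma_{ii}=O(\bar\kappa)$, and $\Gamma_{ij}=O(\bar\kappa D)$ for $i\ne j$. If $m>1$, all coordinates with $\ell\ge2$ are losing, so their ratios are at most $K^2$. Equations (A.3) and (A.4) therefore give

$$\frac d{dt}\log|B_{i\ell}|=3(1+O(\zeta^2))a_\ell B_{i\ell}^4+O(\bar\kappa)+O_\prec(\varepsilon|B_{i\ell}|B_*^3).\tag{B.1}$$

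**The winning coordinate.** Here (B.1) reads $\dot B_*=3(1+O(\zeta^2))a_*B_*^5$. It follows that

$$t\le\frac{1+O(\zeta^2)}{12a_*B_*(0)^4}\lesssim\varepsilon^{-4},\qquad\int\bar\kappa=O(\zeta^2),\qquad\int B_*^3\lesssim\varepsilon^{-1}.$$

**The losing coordinates.** The last two terms of (B.1) have absolute integral $O(\zeta^2)$. By (A.9),

$$B_{i\ell}(t)^{-4}=(1+O(\zeta^2))\big[B_{i\ell}(0)^{-4}-12(1+O(\zeta^2))a_\ell t\big].$$

Since $\zeta^2=L^{-6}$, the gap in Lemma B.1 places this between $\frac12L^{-5}B_{i\ell}(0)^{-4}$ and $2B_{i\ell}(0)^{-4}$. Thus $|B_{i\ell}|\asymp\varepsilon$.

**The head and the cosines.** Let $m>1$. We now know that $\|s_i\|\lesssim\varepsilon^5$, and that $B_{i\ell}^3B_{j\ell}^3\lesssim\varepsilon^3B_*^3$ for $i\ne j$. By (A.5) and (A.7),

$$|\dot E_{ij}|+|\dot c_{ij}|\le O(L^2\bar\kappa)D+L^{O(1)}(\varepsilon^3B_*^3+\varepsilon^5).$$

We have $\int L^2\bar\kappa=o(1)$, so Grönwall's inequality gives $D\lesssim\varepsilon$. This closes the induction. ∎

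## C Phase II: Substitution and the Erasure Effect

In Appendices C and D we take $\ell_*=1$ and $d^{-c}\le\rho\le\log d$.

### C.1 Induction in Phase II

Restart the clock at $T_1$, and let $T_2=\nu^4\varepsilon^{-4}$. Write $e_j=E_{j1}$ for $j\ge2$. Let $\hat E$ be $E$ with its diagonal and first column set to zero. Define

$$p(t)=(1+t)^{-1/4},\qquad q(t)=(1+\varepsilon^3t)^{-1},\qquad H(t)=\max_{j\ge2}|E_{1j}|r_j^3.$$

On $[0,T_2]$, direct calculation gives

$$p\le2q,\qquad\frac\varepsilon p\le2\nu,\qquad\int p\lesssim\frac{\nu^3}{\varepsilon^3},\qquad\int p^2\lesssim\frac{\nu^2}{\varepsilon^2},\qquad\int p^6\le2,\qquad\int q^2\le\varepsilon^{-3}.\tag{C.1}$$

**Induction C.1.** For $t\le T_2$:

- **(a)** $x_1\ge\zeta/2$, and $x_j/x_j(0)\in[\frac12,2]$ for $j\ge2$.
- **(b)** $r_1/p\in[1/K,K]$. For $j\ge2$, $r_j/q\in[1/K,K]$ and $|e_j|r_1\le\nu r_j$.
- **(c)** $\theta\le K\varepsilon$. For $i\ne j$, both $|\hat E_{ij}|$ and $|c_{ij}|\min(r_i,r_j)$ are at most $K\varepsilon$.
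- **(d)** $\int H^2\le K\varepsilon^2$.

These hold strictly at $t=0$ by Lemma B.3. We assume them in Lemmas C.2–C.4. They imply $c_{1j}\prec\varepsilon/p$ and $c_{ij}\prec\varepsilon/q$ for distinct $i,j\ge2$.

### C.2 Computing Variables at Phase II

Write $\kappa^\pm$ for the positive and negative parts of $\kappa$.

**Lemma C.2.** *For all $i$, all $j\ge2$ and all $\ell\ge2$:*

1. *$\kappa_1\asymp1$ and $e_j\lesssim1$.*
2. *$\kappa_jr_j^3=\gamma_j(e_j+O_\prec(\varepsilon^3))$ for some $\gamma_j(t)\asymp\varepsilon^3$.*
3. *$R_{i\ell}\prec\varepsilon^3$, $\|s_i\|/r_i\prec\varepsilon^5$ and $\int|R_{i1}|\prec1$.*
4. *$\dot e_j\asymp\varepsilon^3r_j^3$, $\kappa_j\prec\varepsilon^3/q^3$ and $\kappa_j^-\prec\varepsilon^4/q^3$.*

*Proof.* **The first output.** By Lemma A.1 and (a), $x_1\asymp1$ and $r_1\lesssim1$. Moreover,

$$Y_{11}=x_1^3+O_\prec(\varepsilon^4),\qquad\|\Psi_1\|\le r_1^3+mH,\qquad Y_{1\ell}\prec\varepsilon^3(p^3+H),\qquad H\prec\varepsilon.$$

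Hence $U_1,V_1,C_1,\kappa_1\asymp1$ and $R_{1\ell}\prec\varepsilon^3$. By (A.8), $R_{11}\prec(p^3+H)^2$, whose integral is $O_\prec(1)$.

**The other outputs.** Lemma A.1 gives $r_j^2+3e_j^2/\rho=1+O_\prec(\varepsilon)$. Thus $e_j\lesssim1$ and $\max(r_j,|e_j|)\gtrsim1$. By (b), (c) and (C.1),

$$\|\Psi_j-\varphi_j\|\prec\nu r_j^3,\qquad Y_{j1}=e_jx_1^3+O_\prec(\varepsilon^3),\qquad Y_{j\ell}\prec\varepsilon^3r_j^3,\qquad x_j\prec\nu r_j.$$

Consequently $U_j\asymp1$, $V_j\asymp r_j^6$ and $C_j=a_1x_1^3x_j^3e_j+O_\prec(\varepsilon^6)$. This proves part 2 with

$$\gamma_j=a_1x_1^3x_j^3\mu_jr_j^3/U_j.$$

It also gives $\kappa_j\prec\varepsilon^3/q^3$ and $R_{j\ell}\prec\varepsilon^3$. The bound on $s_i$ follows from its definition.

By (A.8), $x_1^3R_{j1}=(1+o(1))\gamma_jr_j^3$, so $\int|R_{j1}|\prec1$. The remaining terms of $G_{j1}$ in (A.5) are

$$O_\prec\big(\varepsilon^6p^3+\varepsilon^3(|e_j|+\varepsilon^3)r_1^3\big)=O_\prec(\nu\varepsilon^3r_j^3).$$

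Therefore $\dot e_j\asymp\varepsilon^3r_j^3$. In particular $e_j\ge e_j(0)\ge-L^{O(1)}\varepsilon$, which gives the bound on $\kappa_j^-$. ∎

### C.3 Gradient Lemmas for Phase II

Define the error rate

$$\Delta=(H+\varepsilon^3)p+H^2/q^2+\varepsilon^4.$$

By (d), (C.1) and Cauchy–Schwarz, $\int\Delta\prec\nu$.

**Lemma C.3 (norms and directions).** *For $i\ne j$ we have $A_{ij}\prec\Delta$. For $j\ge2$ we have $A_{j1}\prec(p/q)^2\Delta$. For all $i$,*

$$\frac d{dt}\log r_i=-3\kappa_i^+r_i^4+O_\prec(\Delta),\qquad\int\kappa_i^+r_i^5\le\frac12.\tag{C.2}$$

*Proof.* Insert Lemma C.2 into the definition of $\Gamma$. For $i\ne j$,

$$\Gamma_{ij}-\kappa_i^+\hat E_{ij}-\kappa_j^+\hat E_{ji}\prec\begin{cases}\varepsilon^3/q^3,&1\in\{i,j\},\\ H^2/q^6+\varepsilon^5/q^3,&i,j\ge2.\end{cases}\tag{C.3}$$

Thus $A_{1j}\prec(H+\varepsilon^3)p$, and $A_{j1}=A_{1j}r_1^2/r_j^2$. For distinct $i,j\ge2$ we get $A_{ij}\prec\varepsilon^4q+H^2/q^2$.

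On the diagonal,

$$(\Gamma_{11}-\kappa_1)r_1^4\prec\varepsilon^3p,\qquad(\Gamma_{jj}-\kappa_j^+)r_j^4\prec H^2/q^2+\varepsilon^4q\quad(j\ge2).$$

Now (A.6) gives the differential equation. Multiplying it by $r_i$ and integrating gives $3\int\kappa_i^+r_i^5\le r_i(0)+O_\prec(\nu)$. ∎

The cosines and the small entries of the head drive one another. We control them together, one pair of neurons at a time.

**Lemma C.4 (pairs of neurons).** *For $i\ne j$ we have $\hat E_{ij}\lesssim\varepsilon$ and $c_{ij}\min(r_i,r_j)\lesssim\varepsilon$. Also $\int H^2\lesssim\varepsilon^2$.*

*Proof.* Fix $i\ne j$ and put

$$\bar r=\sqrt{r_i^2+r_j^2},\qquad\omega=\frac{r_ir_j}{\bar r},\qquad z=\omega c_{ij},\qquad\Lambda=\frac{z^2}2+\frac{\hat E_{ij}^2+\hat E_{ji}^2}{2\rho}.$$

The weight $\omega$ is within a factor $\sqrt2$ of $\min(r_i,r_j)$. Hence $z\prec\varepsilon$, and $\Lambda(0)\lesssim\varepsilon^2$.

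**The update of $z$.** By (A.7),

$$\omega\dot c_{ij}=-\tfrac35\Gamma_{ij}r_i^2r_j^2\bar r-\omega\sum_{h\ne i,j}(A_{ih}c_{hj}+A_{jh}c_{hi})+O_\prec(\varepsilon\Delta).$$

The contribution of each $h$ is $O_\prec(\varepsilon\Delta)$. For $h\ne1$ this holds because $\omega c_{hi},\omega c_{hj}\prec\varepsilon$. For $h=1$ the contribution is $O_\prec\big(q\cdot(p/q)^2\Delta\cdot\varepsilon/p\big)$.

Using (C.2) for $\dot\omega$ and (C.3) for $\Gamma_{ij}$, we obtain

$$\dot z=-\frac{3(\kappa_i^+r_i^4r_j^2+\kappa_j^+r_j^4r_i^2)}{\bar r^2}\,z-\tfrac35(\kappa_i^+\hat E_{ij}+\kappa_j^+\hat E_{ji})r_i^2r_j^2\bar r+O_\prec\Big(\varepsilon\Delta+\varepsilon^3p^2+\frac{H^2}q\Big).$$

The error has integral $O_\prec(\nu\varepsilon)$.

**The update of $\hat E_{ij}$.** We claim that

$$\frac d{dt}\frac{\hat E_{ij}^2}{2\rho}=-\kappa_i^+\big(\tfrac35r_i^2r_j^2\bar r\,z\hat E_{ij}+r_j^6\hat E_{ij}^2\big)+\mathrm{err},\qquad\int|\mathrm{err}|\prec\nu\varepsilon^2.$$

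This is trivial for $j=1$. For $j\ge2$, expand (A.5) using (A.2). The errors are as follows.

- The feature terms contribute $O_\prec(\varepsilon^4|R_{i1}|+\varepsilon^7)$, with integral $O_\prec(\varepsilon^3)$.
- If $i=1$, the term in $c_{1j}^3$ contributes $O_\prec(\varepsilon^3H)$. Its integral is $O_\prec(\varepsilon^4T_2^{1/2})=O_\prec(\nu^2\varepsilon^2)$.
- If $i=1$, the terms $E_{1h}\langle\varphi_j,\varphi_h\rangle$ with $h\ne1,j$ contribute $O_\prec(H^2\varepsilon/q)=O_\prec(\nu H^2)$. Their integral is $O_\prec(\nu\varepsilon^2)$.
- If $i\ge2$, the term in $c_{ij}^3$, the terms with $h\ne i,j$, and the replacement of $\kappa_i$ by $\kappa_i^+$ together contribute $O_\prec(\varepsilon^7+\varepsilon^5p^2+\varepsilon^6q^2)$. The integral is $O_\prec(\varepsilon^3)$.

**Combining the updates.** We have shown that

$$\dot\Lambda=-\kappa_i^+Q_{ij}-\kappa_j^+Q_{ji}+\mathrm{err},\qquad\int|\mathrm{err}|\prec\nu\varepsilon^2,$$

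where

$$Q_{ij}=\frac{3r_i^4r_j^2}{\bar r^2}z^2+\tfrac65r_i^2r_j^2\bar r\,z\hat E_{ij}+r_j^6\hat E_{ij}^2.$$

Suppose $r_i\le r_j$, and set $y=r_i^2r_jz/\bar r$ and $y'=r_j^3\hat E_{ij}$. The middle term has absolute value at most $\frac{12}5|yy'|\le3y^2+\frac12y'^2$.

Suppose instead $r_i\ge r_j$. Then the middle term has absolute value at most $2r_i^5|z\hat E_{ij}|\le2\sqrt\rho\,r_i^5\Lambda$.

In both cases $Q_{ij}\ge\frac12r_j^6\hat E_{ij}^2-2\sqrt\rho\,r_i^5\Lambda$. Grönwall's inequality and (C.2) give

$$\Lambda(t)+\frac12\int\kappa_i^+r_j^6\hat E_{ij}^2\le e^{2\sqrt\rho}\big(\Lambda(0)+o(\varepsilon^2)\big)\lesssim\varepsilon^2,$$

because $\rho\le\log d$. This proves the first two bounds. Taking $i=1$ and summing over $j$ proves the third. ∎

### C.4 At the End of Phase II

**Lemma C.5 (Phase II).** *Induction C.1 holds on $[0,T_2]$, and $\theta\lesssim\varepsilon$ throughout. At time $T_2$, for $j\ge2$,*

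$$r_1\asymp\varepsilon/\nu,\qquad r_j\asymp\varepsilon/\nu^4,\qquad x_j\asymp\varepsilon,\qquad e_j\asymp1.$$

*At that time we also have $\hat E_{ij}\lesssim\varepsilon$ and $c_{ij}\lesssim\nu$ for all $i\ne j$.*

*Proof.* **Part (a).** By (A.3) and Lemma C.2, $1/x_j$ changes by $O_\prec(1)$, whereas $1/x_j(0)\asymp1/\varepsilon$.

Lemma A.1 gives $x_1^2+r_1^2\ge1-O_\prec(\varepsilon)$. Equation (C.2) gives $r_1^2\le r_1(0)^2+O_\prec(\nu)=1-\zeta^2+O_\prec(\nu)$. Hence $x_1\ge(1-o(1))\zeta$.

**Part (b).** By (C.2) and (A.9),

$$r_1^{-4}\asymp1+\int\kappa_1\asymp1+t,\qquad r_j^{-1}\asymp1+\int\kappa_j^+r_j^3.$$

Thus $r_1\asymp p$. Since $\kappa_j^+r_j^3\lesssim\varepsilon^3$, we also get $r_j\gtrsim q$.

It follows that $\dot e_j\gtrsim\varepsilon^3$ up to time $\varepsilon^{-3}$. From then on $e_j\asymp1$, and so $\kappa_jr_j^3\asymp\varepsilon^3$. Therefore $r_j\asymp q$ at all times.

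Finally, $e_j\lesssim\min(1,\varepsilon+\varepsilon^3t)$. Hence

$$e_jr_1/r_j\lesssim(\varepsilon+\varepsilon^3t)\,p\lesssim\varepsilon+\nu^3,$$

which improves the last bound in (b).

**Parts (c) and (d).** By (A.7), $\frac d{dt}\langle\hat u_i,v_\ell\rangle\prec\varepsilon\Delta$ for $\ell\ge2$. Thus $\theta\le\theta(0)+O_\prec(\nu\varepsilon)\lesssim\varepsilon$. Lemma C.4 improves the remaining bounds.

This closes the induction. Evaluating the estimates at $T_2$ finishes the proof. ∎

## D The End Phase: Lasting Collapse

Restart the clock at the end of Phase II. **In this section we enlarge $K$ to $1/\nu$**, so that $\prec$ hides powers of $1/\nu$.

Let $S=\sum_ir_i^2$. By Lemma C.5, $S(0)\prec\varepsilon^2$. Define the signed directions

$$\tilde u_1=-\hat u_1,\qquad\tilde u_j=\hat u_j\quad(j\ge2).$$

Fix the vector $\bar u=\sum_i\tilde u_i(0)$, and put $\pi_i=\langle\tilde u_i,\bar u\rangle$. Then $|\pi_i|\le m$ at all times, and $\pi_i(0)=1+o(1)$ by Lemma C.5.

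**Induction D.1.** For $t\le\exp(d^{1/2-\delta})$:

- **(a)** $S\le2S(0)$, all $|\hat E_{ij}|\le K\varepsilon$, and $x_j/x_j(0)\in[\frac12,2]$ for $j\ge2$.
- **(b)** $\theta\le K\varepsilon$ and $\min_i\pi_i\ge\frac12$.

**Lemma D.2 (slow contraction).** *Under Induction D.1, we have $K^{-O(1)}\le\kappa_i\le K^{O(1)}$ for all $i$, and $e_j\asymp1$ for $j\ge2$. Moreover,*

$$S^2\prec\frac1{1+t},\qquad\frac{\|s_i\|}{r_i}\prec\varepsilon^2S^2,$$

*and part (a) of the induction holds strictly.*

*Proof.* Lemma A.1 gives $3e_j^2/\rho=1+O_\prec(\varepsilon)$. So $e_j$ keeps its positive sign, and the same lemma gives $x_1^2=m+o(1)$. Hence $Y_{i1},U_i\asymp1$ for all $i$, and $V_1,C_1\asymp1$. For $j\ge2$ we have $C_j\asymp\varepsilon^3$ and $\varepsilon^6\lesssim V_j\prec\varepsilon^6$. This proves the bounds on $\kappa_i$, and also $\mu_i\lesssim\varepsilon^{-3}$ and $\mu_ix_i^3\lesssim1$.

For $\ell\ge2$ it follows that

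$$Y_{i\ell}\prec\varepsilon^3S^{3/2},\qquad R_{i\ell}\prec S^{3/2}.$$

These give the bound on $s_i$. They also give $\|\dot u_i\|\prec r_i^2$, so no $u_i$ vanishes. By (A.8), $R_{i1}\prec S^3$.

Next,

$$r_1^3\le\|\Psi_1\|+O_\prec(\varepsilon S^{3/2}),\qquad r_j^3\le\|\Psi_j\|+e_jr_1^3+O_\prec(\varepsilon S^{3/2}).$$

Together with the triangle inequality, this shows $\sum_i\|\Psi_i\|^2\asymp S^3$. By cubic homogeneity,

$$\dot S=6\sum_i\Big(\sum_{\ell\ge2}Y_{i\ell}R_{i\ell}-\kappa_i\|\Psi_i\|^2\Big)\le-K^{-O(1)}S^3.$$

Therefore $S$ decreases, $S^2\prec1/(1+t)$, and $\int S^3\prec S(0)\prec\varepsilon^2$.

By (A.3) and (A.5), the derivatives of $1/x_j$ and $E_{ij}$ are $O_\prec(S^3)$. Their total changes are therefore $O_\prec(\varepsilon^2)$, which improves (a). ∎

**Lemma D.3 (maximum principle).** *Induction D.1 holds for all $t\le\exp(d^{1/2-\delta})$, and $\theta\lesssim\varepsilon$ throughout.*

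*Proof.* In terms of the signed directions, (A.7) becomes

$$\frac d{dt}\tilde u_i=\sum_{j\ne i}\tilde A_{ij}\big(\tilde u_j-\langle\tilde u_i,\tilde u_j\rangle\tilde u_i\big)+g_i,\qquad\|g_i\|\prec\varepsilon^2S^2.$$

Here $\tilde A_{ij}=A_{ij}$ if $1\in\{i,j\}$, and $\tilde A_{ij}=-A_{ij}$ otherwise.

For $j\ge2$, Lemma D.2 gives $\Gamma_{1j}=\kappa_je_j+O_\prec(\varepsilon)>0$. For distinct $i,j\ge2$ it gives $\Gamma_{ij}\prec\varepsilon$. Hence

$$\tilde A_{ij}\ge-K^{O(1)}\varepsilon S^2\qquad\text{for all }i\ne j.\tag{D.1}$$

The choice of time horizon ensures that

$$K^{O(1)}\varepsilon\int S^2\le K^{O(1)}\varepsilon\log(1+t)=o(1).\tag{D.2}$$

**The directions stay in one hemisphere.** We have

$$\dot\pi_i=\sum_{j\ne i}\tilde A_{ij}\big(\pi_j-\langle\tilde u_i,\tilde u_j\rangle\pi_i\big)+\langle g_i,\bar u\rangle.$$

At an index minimizing $\pi_i$, every bracket lies in $[0,2m]$. By (D.1), $\frac d{dt}\min_i\pi_i\ge-K^{O(1)}\varepsilon S^2$ almost everywhere. By (D.2), $\min_i\pi_i\ge1-o(1)$.

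**The weak features are not amplified.** Fix $v=\pm v_\ell$ with $\ell\ge2$, and put $\vartheta_i=\langle\tilde u_i,v\rangle/\pi_i$. The terms parallel to $\tilde u_i$ cancel in the quotient rule, leaving

$$\dot\vartheta_i=\sum_{j\ne i}\tilde A_{ij}\frac{\pi_j}{\pi_i}(\vartheta_j-\vartheta_i)+\frac{\langle g_i,v-\vartheta_i\bar u\rangle}{\pi_i}.$$

At an index maximizing $\vartheta_i$, every difference $\vartheta_j-\vartheta_i$ lies in $[-4K\varepsilon,0]$. By (D.1),

$$\frac d{dt}\max_i\vartheta_i\le K^{O(1)}\varepsilon^2S^2$$

almost everywhere. By (D.2), the maximum increases by at most $o(\varepsilon)$. It starts at most $L^{O(1)}\varepsilon$, and $\pi_i\le m$, so $\theta\lesssim\varepsilon$. This closes the induction. ∎

**Proof of Theorem 4.1.** Lemmas B.3, C.5 and D.3 give $\theta\lesssim\varepsilon$ in all three phases. This proves (a).

Return to the original clock. The first two phases last $T_1+T_2\lesssim d^2$. So for $t\ge d^{2+\delta}$, at least half of the elapsed time lies in the end phase. Lemma D.2 and $x_i\gtrsim\varepsilon$ then give

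$$r_i/x_i\prec(d^2/t)^{1/4}.$$

Let $f_*(X)=\sum_p\langle v_1,X_p\rangle^3$. Then $\mathbf{Var}(f_*)\gtrsim1$, and (A.1) gives $\mathbf{Var}(f_i-x_i^3f_*)\lesssim r_i^6$. The angle in $L^2$ between $f_i$ and $f_*$ is therefore $\lesssim(r_i/x_i)^3$. It follows that

$$1-|\mathbf{Corr}(f_i,f_j)|\prec(d^2/t)^{3/2}.$$

The hidden factors are $o(d^{\delta/8})$, which proves (b). ∎

**Proof of Corollary 4.2.** For large $d$ the instance is $c$-bounded and $\rho$ is admissible. Since $\alpha_1/\alpha_2\to\infty$, the largest of the four scores is a score for $v_1$ with probability $1-o(1)$. ∎

## E Learning Without Prediction Head

**Proof of Theorem 4.3.** When $E\equiv I_m$, the neurons evolve separately. Fix one and drop its index. Then $U=V=\beta C+\tau x^6+r^6$.

In particular, the objective $C/U$ equals $(\beta+\tau/a_1)^{-1}$ at $v_1$ and $(\beta+1/a_\ell)^{-1}$ at $v_\ell$. Our hypothesis is $\tau a_\ell\ge a_1$. Equations (A.3) and (A.4) become

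$$\dot x=\frac{3x^5}{U^2}\Big(a_1r^6-\tau\sum_{\ell\ge2}a_\ell B_\ell^6\Big),\qquad\dot u=\frac3{U^2}\Big((\tau x^6+r^6)\sum_{\ell\ge2}a_\ell B_\ell^5v_\ell-Cr^4u\Big).\tag{E.1}$$

The norm $\|w\|=1+O(L\varepsilon)$ is constant, so $U\asymp1$. Apply Lemma B.3 with $m=1$, and restart the clock at its time $T_1\lesssim d^2$.

**Case 1: $\ell_*=1$.** As long as $\theta\le K\varepsilon$, equation (E.1) gives $\dot x\ge0$. Hence $x\ge\zeta$ and $C\asymp1$. It follows that

$$-\frac d{dt}\log r\asymp r^4,\qquad\Big\|\frac d{dt}\hat u\Big\|\prec\varepsilon^5r^4.$$

Thus $r\asymp(1+t)^{-1/4}$, and $\theta$ changes by $O_\prec(\varepsilon^5\log(1+t))$. For $t\le e^d$ this change is $o(\varepsilon)$, so the bound on $\theta$ persists. After time $d^2$ we have $r\lesssim\varepsilon$, as required.

**Case 2: $\ell_*\ge2$.** Assume inductively that $B_*\ge\zeta/2$ and that all losing coordinates are at most $K\varepsilon$ in absolute value. Put $y=u/B_{\ell_*}-v_{\ell_*}$. The radial term of (E.1) cancels, giving

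$$\dot y=-\frac{3(\tau x^6+r^6)}{U^2}\Big(a_*B_*^4\,y-\sum_{\ell\ne1,\ell_*}a_\ell B_\ell^4\langle y,v_\ell\rangle v_\ell\Big).$$

Here $r^2=1+O_\prec(\varepsilon)$. In an orthonormal basis extending the features, every coordinate of $y$ therefore decays exponentially at a rate $\gtrsim1$.

Since $r^2=B_*^2(1+\|y\|^2)$, we get $B_*\ge(1-o(1))\zeta$. The losing weak coordinates equal $B_{\ell_*}\langle y,v_\ell\rangle$, so they remain $\lesssim\varepsilon$. Finally, $\tau a_*\ge a_1$ gives

$$\dot x\le\frac{3a_1x^5}{U^2}(r^6-B_*^6)\prec\varepsilon^5\|y\|^2.$$

We have $\int\|y\|^2\lesssim1$, so $0<x\lesssim\varepsilon$ for all time. This closes the induction. After time $d^2$ we have $\|y\|\le\varepsilon$, as required. ∎

**Proof of Corollary 4.4.** Here $\tau=64=(\alpha_1/\alpha_2)^6$, so Theorem 4.3 applies. Up to a common factor, the scores are $\sqrt8\,|g_{i1}|$ and $|g_{i\ell}|$ for $\ell\ge2$, with independent standard Gaussians $g_{i\ell}$.

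A given neuron prefers some weak feature with probability at least

$$\Pr\big(|g_{i2}|>\sqrt8\,|g_{i1}|\big)=\tfrac2\pi\arctan\tfrac1{\sqrt8}>\tfrac15.$$

By symmetry, it prefers each given weak feature with probability at least $1/(5k)$. It prefers $v_1$ with probability at least $1/k$. So the probability that some feature is missed is at most $ke^{-m/(5k)}\le k/d=o(1)$.

On the other hand, $m\to\infty$ and $k\le m$. Hence, with probability $1-o(1)$,

$$\sqrt8\max_i|g_{i1}|\ge\sqrt{8\log m}>\sqrt{5\log m}\ge\max_{i,\ell}|g_{i\ell}|.$$

The largest score overall is then a score for $v_1$, and Theorem 4.1 applies. None of these events depends on $\rho$. ∎

## F From the Flow to Stochastic Gradient Descent

**Proof of Proposition 4.5.** We first show that the proofs tolerate a small error in the vector field.

Under each induction above, and for $t\le T$, the state has norm $T^{O(1)}$. The variances $U_j,V_j$ are at least $T^{-O(1)}$. So is the absolute value of every quantity whose logarithm or reciprocal we differentiate. For $r_i$ in the end phase, this follows from $\dot r_i\prec r_i^2$. Consequently the vector field, and every smooth function of the state that we differentiate, has gradient of size $T^{O(1)}$.

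Now add to the vector field an error of norm at most $T^{-M'}$. Each differential relation above, including the one behind Lemma A.1, changes by at most $T^{O(1)-M'}$. So does its integral over $[0,T]$. Exact conservation and monotonicity hold up to this error. Every induction closes with a margin of at least $T^{-O(1)}$. Hence, for a sufficiently large absolute constant $M'$, all conclusions hold on $[0,T]$ for any absolutely continuous path with such an error.

It remains to show that the linearly interpolated SGD path is one of these paths. Stop it when an induction bound first fails. Its batch gradient is a smooth function of $T^{O(1)}$ empirical averages of polynomials of degree at most six in the data. At the expectations of those averages, this function equals the population gradient. Its Lipschitz constant is $T^{O(1)}$ within distance $T^{-O(1)}$ of them.

By the twelfth-moment bound, each average has variance $T^{O(1)}/N$ given the past. Apply Chebyshev's inequality and a union bound over the at most $T/\eta$ steps. For large $M$, with probability $1-o(1)$, the sampling error in the vector field is always at most $T^{-M'}/2$. Interpolation adds an error of at most $\eta T^{O(1)}\le T^{-M'}/2$. So the path is not stopped before time $T$ within the stated horizons. ∎
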